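# CYCLIC HALPERN ITERATIONS IN BANACH SPACES AND THE EXACT CONDITIONS ON THE PARAMETERS IN $\ell^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})T_{n+1}x_n$ for a cyclic family of $N$ nonexpansive self-mappings of a closed convex set, whose common fixed point set is nonempty and equals $Fix(T_N\cdots T_1)$. For each real space $\ell^p$, $1<p<\infty$, we determine all parameter sequences in $[0,1)$ for which the iterates always converge strongly to the sunny nonexpansive retraction of $y$. Besides $\lambda_n\to0$ and $\sum\lambda_n=\infty$, certain block sums of $\lambda_n\zeta^n$ must tend to zero. If $p$ is an even integer, this is required for all unimodular $\zeta$ with $\zeta^N\ne1$. For every other $p$ it is required only for the roots of unity among them, and the first two conditions alone suffice for a given family exactly when all periodic points of $T_N\cdots T_1$ are common fixed points. In any reflexive space with a weakly sequentially continuous duality mapping, the conditions found for even $p$ give convergence if the parameters put asymptotically no weight on sets of Banach density zero. This strictly improves a theorem of Ceng, Cubiotti and Yao.

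*Mathematics Subject Classification:* 47H09, 47J26, 46B04.

*Key words and phrases:* Halpern iteration, common fixed point, duality mapping, periodic point.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T_1,\dots,T_N:C\to C$ be nonexpansive. Put $T_{n+N}=T_n$ and $F=\bigcap_iFix(T_i)$. Given $x_0,y\in C$ and $\{\lambda_n\}\subset[0,1)$, define
$$x_{n+1}=\lambda_{n+1}y+(1-\lambda_{n+1})T_{n+1}x_n,\qquad n\ge0.\tag{1}$$
The usual hypothesis on the family is
$$F=Fix(T_N\cdots T_1)\neq\emptyset.\tag{2}$$

The case $N=1$ goes back to Halpern [6], who showed in 1967 that a general convergence theorem needs
$$\text{[N1]}\ \ \lambda_n\to0,\qquad\qquad\text{[N2]}\ \ \sum\lambda_n=\infty.$$
Lions [11] improved Halpern's sufficient conditions in 1977. In 1983 Reich [16] asked which parameter sequences guarantee convergence in a Banach space. In Hilbert space, Wittmann [23] (1992, $N=1$) and Bauschke [1] (1996) showed that it is enough to add
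$$\text{[B3]}\ \ \sum|\lambda_{n+N}-\lambda_n|<\infty,$$
and O'Hara, Pillay and Xu [14] (2003) did the same for
$$\text{[N3]}\ \ \lambda_n/\lambda_{n+N}\to1.$$
Banach space versions appear in [19, 15]. Ceng, Cubiotti and Yao published the following one in 2008.

**Theorem 1.1** [4, Theorem 4.1]. *Suppose that $X$ is reflexive and has a weakly sequentially continuous duality mapping. If (2) holds and $\{\lambda_n\}\subset(0,1)$ satisfies* [N1]–[N3], *then $x_n\to P_Fy$, where $P_F$ is the sunny nonexpansive retraction of $C$ onto $F$.*

The statement in [4] also assumes that $P_F$ exists and that (2) holds for each cyclic rearrangement. Both assumptions are known to be automatic [24, 21].

Jung [7] replaced the third condition by weak asymptotic regularity of the iterates. For $N=1$ in Hilbert space, Suzuki [22] compared the known sufficient conditions and strengthened the necessary ones, but a gap remained. For special mappings in suitable Banach spaces, [N1] and [N2] suffice. This was proved for averaged mappings by Chidume and Chidume [5] and Suzuki [20], and for strongly nonexpansive mappings by Saejung [18].

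This paper answers Reich's question for every $N$ in every space $\ell^p$, $1<p<\infty$, the standard examples for Theorem 1.1. The answer, Theorem 4.2, depends on whether $p$ is an even integer. For instance,
$$\lambda_n=\frac{2+\cos n}{4n}$$
works for all families satisfying (2) in real $\ell^p$ if and only if $p\notin\{2,4,6,\dots\}$. For those $p$, Theorem 3.1 identifies the families for which [N1] and [N2] suffice. In the whole class of spaces of Theorem 1.1, Theorem 4.1(a) replaces [N3] by a cancellation condition and a density condition, which together are strictly weaker than either [N3] or [B3].

The main task is to prove that the relevant weak cluster points of the iterates are almost periodic, although no compactness is assumed. Several ideas come from elsewhere. Testing averaging weights on characters is a method of linear ergodic theory [2], and our block sums resemble the noise condition of Kushner and Clark [8]. The role of Euclidean planes in finite-dimensional nonexpansive dynamics is shown in [9]. The decomposition in Section 3 is in the spirit of the structure theory of stationary stable processes [17]. The Blum–Hanson theorem for $\ell^p$ [12] is a linear antecedent of Theorem 3.1.

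## 2. Preliminaries

From now on $X$ is reflexive, and its duality mapping $J=J_\varphi$ with gauge $\varphi$ is single-valued and weakly sequentially continuous. Thus $\langle x,Jx\rangle=\|x\|\varphi(\|x\|)$ and $\|Jx\|=\varphi(\|x\|)$. Put
$$\Phi(t)=\int_0^t\varphi(s)\,ds,\qquad D(x,z)=\Phi(\|x-z\|).$$
Since $J$ is the Gâteaux derivative of the convex function $\Phi(\|\cdot\|)$,
$$\Phi(\|x+h\|)\ge\Phi(\|x\|)+\langle h,Jx\rangle.\tag{3}$$

The letter $K$ denotes a bounded, separable, closed convex set containing $0$, and $R=\sup_{x\in K}\|x\|$. The weak topology of $K$ is compact and metrizable, and it has the same Borel sets as the norm topology. We write $\mathbb T$ for the unit circle. For a numerical sequence $\alpha$ we write $\alpha(E)=\sum_{m\in E}\alpha_m$.

**Lemma 2.1** (cf. [10]). *For $z\in X$, the function $k_z(x)=D(x,z)-D(x,0)$ is weakly continuous on $K$. If $v_m\in K$ tends weakly to $v$ along an ultrafilter $\omega$, then*
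$$\lim_\omega D(v_m,z)=\lim_\omega D(v_m,v)+D(v,z).$$

*Proof.* Continuity follows by dominated convergence from $k_z(x)=-\int_0^1\langle z,J(x-sz)\rangle\,ds$. Apply it to $k_z-k_v$. ∎

**Lemma 2.2** (see [24]). *Let $S:C\to C$ be nonexpansive with a fixed point. For $y\in C$ and $0<t<1$, let $y_t=ty+(1-t)Sy_t$. Then the sunny nonexpansive retraction $P$ onto $Fix(S)$ exists, and $y_t\to Py$ strongly as $t\to0$.*

*Proof.* For $f\in Fix(S)$, applying $J(y_t-f)$ to $y_t-f$ gives
$$\|y_t-f\|\varphi(\|y_t-f\|)\le\langle y-f,J(y_t-f)\rangle.$$
So $y_t$ is bounded and $y_t-Sy_t\to0$. If $t_n\to0$ and $y_{t_n}\rightharpoonup v$, then $Sv=v$ by Lemma 2.1. Taking $f=v$ shows that $y_{t_n}\to v$. In the limit, $\langle y-v,J(f-v)\rangle\le0$ for all $f\in Fix(S)$. This inequality has at most one solution in $Fix(S)$, and it characterizes $Py$ [4, Lemma 2.3]. ∎

**Lemma 2.3** (Bruck [3]). *If $X$ is uniformly convex, there is a nondecreasing function $\psi$ with $\psi(0)=\psi(0+)=0$ such that, for every nonexpansive $S:K\to K$ and every convex combination of points $v_i\in K$,*
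$$\Big\|S\Big(\sum\theta_iv_i\Big)-\sum\theta_iSv_i\Big\|\le\psi\Big(\max_{i,k}\big(\|v_i-v_k\|-\|Sv_i-Sv_k\|\big)\Big).$$

**Lemma 2.4** (Neyman [13]). *Suppose that $p\ge1$ is not an even integer. Every even continuous $p$-homogeneous function on $\mathbb R^d$ can be approximated, uniformly on the unit sphere, by linear combinations of the functions $|\langle c,\cdot\rangle|^p$, $c\in\mathbb R^d$.*

Let $S:K\to K$ be nonexpansive with $S0=0$. Let $A$ be the union of all norm compact sets $B\subset K$ with $S(B)=B$. A nonexpansive surjection of a compact metric space is an isometry, and finite unions of such sets $B$ are of the same kind. So $S$ is an isometric bijection of $A$, and its negative powers are defined there. The isometry group of each $B$ is compact. Hence $(S^nb)_{n\in\mathbb Z}$ is almost periodic for $b\in B$, and the set of $n$ with $\max_{b\in B}\|S^nb-b\|<\varepsilon$ is *syndetic*: it meets every sufficiently long interval.

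**Lemma 2.5.** *The set $A$ is weakly closed, and it carries every $S$-invariant Borel probability measure on $K$.*

*Proof.* If $\{n\ge1:\|S^na-a\|<\varepsilon\}$ is syndetic for every $\varepsilon>0$, then $a\in A$. Indeed, a finite initial part of the orbit is then an $\varepsilon$-net of the orbit, and $S$ maps the orbit closure onto itself.

Let $a_i\in A$, $a_i\rightharpoonup a$ and $D(a_i,a)\to\rho$. We claim that for each $\varepsilon>0$ there is $k$ such that
$$\max_{i\le k}\|S^na_i-a_i\|<1/k\quad\Longrightarrow\quad\|S^na-a\|<\varepsilon.$$
Otherwise we find $n_k$ with $S^{n_k}a_i\to a_i$ for all $i$, $S^{n_k}a\rightharpoonup b$, $D(S^{n_k}a,b)\to s$ and $s+D(b,a)\ge\Phi(\varepsilon)$. Lemma 2.1 gives
$$s+D(b,a_i)=\lim_kD(S^{n_k}a,a_i)\le D(a,a_i).$$
Letting $i\to\infty$ yields $s+\rho+D(b,a)\le\rho$, a contradiction. The claim shows that $a\in A$.

Finally, let $a$ lie in the norm support of an invariant probability measure, and let $O$ be the open ball of radius $\varepsilon$ about $a$. By Khintchine's recurrence theorem, $O\cap S^{-n}O\ne\emptyset$ for a syndetic set of $n$. For these $n$ we have $\|S^na-a\|<2\varepsilon$. So $a\in A$, and the support has full measure by separability. ∎

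**Definition 2.1.** A *weighted orbit* of $S$ consists of points $z_m\in K$, numbers $\alpha_m\ge0$ and finite intervals $I_j\subset\mathbb N$ such that, with $e_m=\|z_{m+1}-Sz_m\|$,
$$e_m\to0,\quad\alpha_m\to0,\quad\min I_j\to\infty,\quad\alpha(I_j)\le1,\quad\sup_je(I_j)<\infty.$$
A *limit measure* is a weak* cluster point of the measures $\sum_{m\in I_j}\alpha_m\delta_{z_m}$, where $K$ has its weak topology.

A *window* is a finite interval $W\subset\mathbb N$ with $\lambda(W)\le1$. The notation $W\to\infty$ means that $W$ runs through windows with $\min W\to\infty$.

For $0\le r<N$ put $S_r=T_{r+N}\cdots T_{r+1}$. For each $d\ge1$,
$$Fix(S_0^d)=F\quad\Longrightarrow\quad Fix(S_r^d)=F.\tag{4}$$
Indeed, if $S_r^dx=x$, then $x'=T_N\cdots T_{r+1}x$ is fixed by $S_0^d$. So $x'\in F$ and $x=S_r^{d-1}T_r\cdots T_1x'=x'$.

**Lemma 2.6.** *Assume (2),* [N1] *and* [N2], *and translate so that $P_Fy=0$. If $x_n\not\to0$, there are $K\subset C$, a residue $r$ and windows $W_j\to\infty$ such that*
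$$z_m=x_{mN+r},\qquad\alpha_m=\lambda_{mN+r},\qquad I_j=\{m:mN+r\in W_j\}$$
*form a weighted orbit of $S=S_r|_K$ having a limit measure that is not $S$-invariant.*

*Proof.* Let $K$ be the smallest closed convex set that contains $0,x_0,y$ and is invariant under all $T_i$. It is separable, and $R\le\max(\|x_0\|,\|y\|)$. Put $s_n=\Phi(\|x_n\|)$ and $c_n=\langle y,Jx_n\rangle$. By (3) and convexity,
$$s_n\le(1-\lambda_n)s_{n-1}+\lambda_nc_n.$$

Suppose that $\limsup_{W\to\infty}\sum_{n\in W}\lambda_nc_n\le0$. Let $(m,n]$ be the longest window ending at $n$. As $n\to\infty$, we have $m\to\infty$ and eventually $\lambda((m,n])\ge1/2$. Hence
$$s_n\le e^{-1/2}s_m+\sum_{k=m+1}^n\lambda_kc_k\prod_{i=k+1}^n(1-\lambda_i).$$
The products increase to $1$ with $k$, so the last sum is a convex combination of sums of $\lambda_kc_k$ over subwindows. Thus $\limsup s_n\le e^{-1/2}\limsup s_n$, contrary to $x_n\not\to0$.

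Consequently there are $r$, $\delta>0$ and windows $W_j\to\infty$ with $\sum_{m\in I_j}\alpha_m\langle y,Jz_m\rangle\ge\delta$. Since $e_m\le2R\sum_{i=1}^N\lambda_{mN+r+i}$, we have a weighted orbit. Any limit measure $\mu$ satisfies $\int\langle y,Jx\rangle\,d\mu\ge\delta$.

Let $y_t\in K$ be the path of Lemma 2.2 for $S_r$. By (4), $y_t\to0$. By (3),
$$D(x,Sy_t)\ge D(x,y_t)+\frac t{1-t}\langle y-y_t,J(x-y_t)\rangle.$$
If $\mu$ were invariant, then $\int D(x,Sy_t)\,d\mu=\int D(Sx,Sy_t)\,d\mu\le\int D(x,y_t)\,d\mu$. Hence $\int\langle y-y_t,J(x-y_t)\rangle\,d\mu\le0$. Dominated convergence would give $\int\langle y,Jx\rangle\,d\mu\le0$, a contradiction. ∎

Now fix a weighted orbit. For a free ultrafilter $\omega$ on $\mathbb N$ and $i\in\mathbb Z$, put
$$u_i=\text{weak-}\lim_{m\to\omega}z_{m+i},\qquad\rho_i=\lim_{m\to\omega}D(z_{m+i},u_i).$$
Nonexpansiveness gives
$$\|z_{m+n}-S^nz_m\|\le e_m+\dots+e_{m+n-1}.\tag{5}$$
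Together with Lemma 2.1, this yields
$$\rho_{i+n}+D(u_{i+n},S^nu_i)\le\rho_i\qquad(n\ge0).\tag{6}$$

Call $E\subset\mathbb N$ *negligible* if $\alpha(E\cap I_j)\to0$. Call an ultrafilter *essential* if it contains no negligible set. Such an ultrafilter is free.

**Remark 2.1.** If $u_0\in A$ for every essential $\omega$, then $A$ carries every limit measure. Indeed, let $x$ be in the weak support of a limit measure. For no weak neighborhood $O$ of $x$ is $\{m:z_m\in O\}$ negligible. So some ultrafilter contains all these sets and all complements of negligible sets. It is essential, and its $u_0$ is $x$.

A *subdivision* is a partition of each $I_j$ into intervals, called pieces, whose number is bounded independently of $j$. Finitely many subdivisions have a common refinement. Given $n\ge0$ and $\varepsilon>0$, there is a subdivision such that
$$\sum_{s=m}^{k-1}e_{s+i}\le\varepsilon\qquad(0\le i\le n,\ \ m\le k\text{ in the same piece}).\tag{7}$$
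To obtain it, cut wherever the partial sums of $e_s+\dots+e_{s+n}$ cross a multiple of $\varepsilon$.

A bounded real sequence $(h_m)$ is *tame* if, for each $\varepsilon>0$, its oscillation is at most $\varepsilon$ on every piece of some subdivision. It is enough to find, for each $\varepsilon$, a subdivision with $h_k\le h_m+\varepsilon$ for $m\le k$ in the same piece. For then $h$ is within $\varepsilon$ of its running minimum on each piece, and we may cut again wherever this minimum crosses a multiple of $\varepsilon$. By (5) and (7), the sequences
$$\|z_{m+i}\|,\qquad\|z_{m+i}-z_{m+i'}\|,\qquad\|z_m-S^mb\|\qquad(i,i'\ge0,\ b\in K)\tag{8}$$
are tame.

**Lemma 2.7.** *If $X$ is uniformly convex and $\omega$ is essential, then for every finitely supported real sequence $(c_i)$,*
$$\lim_{m\to\omega}\Big\|\sum_ic_iz_{m+n+i}\Big\|\quad\text{is independent of }n\in\mathbb Z.\tag{9}$$

*Proof.* We may assume that $c$ is supported in $[0,L]$ and $\|c\|_1\le1$. The points $v_m^\pm=\sum c_i^\pm z_{m+i}$ are convex combinations of $0,z_m,\dots,z_{m+L}$. Choose a subdivision on which (7) holds with $n=L$ and the mutual distances of these $L+2$ points oscillate by at most $\varepsilon$. For $m\le k$ in one piece, $S^{k-m}$ shortens these distances by at most $3\varepsilon$. By Lemma 2.3,
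$$\|S^{k-m}v_m^\pm-v_k^\pm\|\le\psi(3\varepsilon)+\varepsilon.$$
So $h_m=\|v_m^+-v_m^-\|$ satisfies $h_k\le h_m+2\psi(3\varepsilon)+2\varepsilon$, and it is tame. For fixed $n$ and $\eta>0$, the set $\{m:|h_{m+n}-h_m|>\eta\}$ therefore has boundedly many points in each $I_j$. It is negligible because $\alpha_m\to0$. ∎

A *probability vector* will always be finitely supported on $\mathbb Z$. For a finite set $E$ with $\alpha(E)>0$ and $k=\max E$, let $\theta^E$ be the probability vector with mass $\alpha_m/\alpha(E)$ at $k-m$, for $m\in E$.

**Lemma 2.8.** *Let $\omega$ be essential, and let $(a_l)_{l\in\mathbb Z}$ be relatively compact in $X$. Suppose that for every $\varepsilon>0$ there is $G\in\omega$ with this property: for each $\delta>0$ and all large $j$,*
$$\sup_l\Big\|\sum_h\theta^E_hu_{l+h}-a_l\Big\|\le\varepsilon\quad\text{whenever }E\subset G\cap I_j\text{ and }\alpha(E)\ge\delta.$$
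*Then $u_0\in A$.*

*Proof.* By (6), $\rho_i$ decreases to a limit $\rho_\infty$ as $i\to+\infty$. Fix $i,l\in\mathbb Z$ and $\varepsilon>0$. Shrinking $G$ within $\omega$, we may assume by Lemma 2.1 that all $m\in G$ satisfy
$$\|z_{m+i}-u_i\|\le\Phi^{-1}(\rho_i)+\varepsilon,\qquad\|z_{m+l}-a_l\|\ge\Phi^{-1}\big(\rho_l+D(u_l,a_l)\big)-\varepsilon.$$

Take a subdivision satisfying (7) with $n=0$. Since $G$ is not negligible, there is $\delta>0$ such that infinitely many $I_j$ have a piece whose intersection $E$ with $G$ satisfies $\alpha(E)\ge\delta$. Take such an $E$ with $j$ large, and let $k=\max E$.

If $m\in E$ and $n=k+l-m-i\ge0$, then (5)–(7) and $e_s\to0$ give
$$\begin{aligned}\|z_{k+l}-u_{l+k-m}\|&\le\|z_{k+l}-S^nz_{m+i}\|+\|z_{m+i}-u_i\|+\|S^nu_i-u_{i+n}\|\\&\le\Phi^{-1}(\rho_i)+\Phi^{-1}(\rho_i-\rho_\infty)+3\varepsilon.\end{aligned}$$
At most $|i-l|$ elements of $E$ have $n<0$, and their weight tends to zero with $j$. Averaging over $E$ and using the hypothesis, we get
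$$\Phi^{-1}\big(\rho_l+D(u_l,a_l)\big)\le\|z_{k+l}-a_l\|+\varepsilon\le\Phi^{-1}(\rho_i)+\Phi^{-1}(\rho_i-\rho_\infty)+6\varepsilon.$$

Let $\varepsilon\to0$ and then $i\to+\infty$. This gives $\rho_l+D(u_l,a_l)\le\rho_\infty$. Hence $\rho_l=\rho_\infty$ and $u_l=a_l$ for every $l$. By (6), $u_{l+1}=Su_l$. So the closure of $\{u_l:l\in\mathbb Z\}$ is compact, and $S$ maps it onto itself. ∎

## 3. Strong Convergence under a Condition on the Mappings

When $p$ is not an even integer, periodic points are the only obstruction to convergence in $\ell^p$ under Halpern's two conditions.

**Theorem 3.1.** *Let $X$ be the real space $\ell^p$, where $1<p<\infty$ is not an even integer. Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex set $C\subset X$ with $F\ne\emptyset$. The following are equivalent.*

(i) *For all $x_0,y\in C$ and all $\{\lambda_n\}\subset[0,1)$ satisfying* [N1] *and* [N2], *the sequence (1) converges strongly to a point of $F$.*

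(ii) *Every periodic point of $T_N\cdots T_1$ belongs to $F$.*

*When they hold, the limit is $P_Fy$.*

*Proof.* Call a two-sided sequence $(a_l)$ *limit periodic* if it is a uniform limit of periodic sequences. Equivalently, for each $\varepsilon>0$ there is $Q\ge1$ with $\|a_{l+kQ}-a_l\|\le\varepsilon$ for all $k,l$.

Steps 1–5 use neither (i) nor (ii). In Steps 1–3, $(z_m)$ is any sequence in $\ell^p$ bounded by $R$, $\omega$ is a free ultrafilter satisfying (9), and $u_i$ is the weak $\omega$-limit of $z_{m+i}$. Coordinates in $\ell^p$ are indexed by $t$.

**Step 1.** *For every even continuous $p$-homogeneous function $f$ on $\mathbb R^{2L+1}$, the number*
$$\mathcal L(f)=\lim_{m\to\omega}\sum_tf\big((z_{m+n+i}(t))_{|i|\le L}\big)$$
*is independent of $n$.*

For each $n$, the right side is a linear functional of $f$, bounded for the uniform norm on the unit sphere. By (9) these functionals agree on every $|\langle c,\cdot\rangle|^p$. By Lemma 2.4 they agree everywhere.

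Passing to the limit in finitely many coordinates, we also get
$$\sum_tf\big((u_{n+i}(t))_{|i|\le L}\big)\le\mathcal L(f)\qquad(f\ge0).\tag{10}$$

**Step 2.** Put $v_t=(u_i(t))_{i\in\mathbb Z}$ and disregard those $t$ with $v_t=0$. Let $\tau$ be the shift, $(\tau v)_i=v_{i+1}$. *Let $\mathcal P$ be a set of pairs $(t,n)$ such that $\tau^nv_t$ and $\tau^{n'}v_{t'}$ span different lines whenever $(t,n),(t',n')\in\mathcal P$ and $n\ne n'$. Then*
$$\sum_{(t,n)\in\mathcal P}|u_n(t)|^p\le R^p.\tag{11}$$

We may assume that $\mathcal P$ is finite. For large $L$, restriction to $[-L,L]$ keeps these vectors nonzero and keeps different lines different. For the finitely many $n$ that occur, choose continuous functions $\chi_n\ge0$ on the projective space of $\mathbb R^{2L+1}$ such that $\sum_n\chi_n\le1$ and $\chi_n=1$ at the line of the restriction of $\tau^nv_t$ whenever $(t,n)\in\mathcal P$. Put $f_n(w)=|w_0|^p\chi_n(\mathbb Rw)$ and $f_n(0)=0$. By (10), the left side of (11) is at most $\sum_n\mathcal L(f_n)\le\mathcal L(|w_0|^p)\le R^p$.

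**Step 3.** *We can write $u_l=a_l+d_l$, where $(a_l)$ is limit periodic and, for probability vectors $\theta$,*
$$\sup_l\Big\|\sum_h\theta_hd_{l+h}\Big\|\to0\quad\text{as }\max_h\theta_h\to0.\tag{12}$$

Put two indices $t$ in the same class $\beta$ if their lines $\mathbb Rv_t$ lie in the same $\tau$-orbit. Let $f_\beta$ span one line of this orbit. Let $H_\beta$ be a set of representatives of $\mathbb Z$ modulo the stabilizer of that line. Either $H_\beta=\mathbb Z$, or $H_\beta$ is finite. In the second case $\tau^{|H_\beta|}f_\beta=\pm f_\beta$, because $\tau$ preserves the supremum norm.

For $t\in\beta$ write $v_t=c_t\tau^{s_t}f_\beta$ with $s_t\in H_\beta$, and put
$$M_{\beta,s}=\sum_{t\in\beta,\ s_t=s}|c_t|^p,\qquad M_\beta=\sup_sM_{\beta,s}.$$
Choose any $s(\beta)\in H_\beta$ for each class. The pairs $(t,n)$ with $t\in\beta$, $s_t=s(\beta)$ and $n\in H_\beta$ satisfy the hypothesis of Step 2. Since $|f_\beta|$ is invariant under the stabilizer, (11) reads
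$$\sum_\beta M_{\beta,s(\beta)}\sum_{n\in H_\beta}|f_\beta(n)|^p\le R^p.$$
Each inner sum is therefore finite, and we normalize $f_\beta$ to make it $1$. Taking the supremum over the choices gives $\sum_\beta M_\beta\le R^p$.

The restriction $u_l^\beta$ of $u_l$ to the coordinates in $\beta$ satisfies
$$\|u_l^\beta\|^p=\sum_{s\in H_\beta}M_{\beta,s}|f_\beta(l+s)|^p\le M_\beta.$$
If $H_\beta$ is finite, $u_l^\beta$ is periodic in $l$. The sum $a_l$ of these restrictions converges uniformly in $l$, since their supports are disjoint. So $(a_l)$ is limit periodic. For $d_l=u_l-a_l$ we have
$$\Big\|\sum_h\theta_hd_{l+h}\Big\|^p\le\sum_{\beta:\,H_\beta=\mathbb Z}M_\beta\Big\|\sum_h\theta_h\tau^hf_\beta\Big\|_{\ell^p(\mathbb Z)}^p.$$
Each norm on the right is at most $1$. It tends to zero with $\max\theta_h$, as one sees by approximating $f_\beta$ by a finitely supported $f$ and using $\|\sum\theta_h\tau^hf\|_p\le\|\theta\|_p\|f\|_1$. Dominated convergence gives (12).

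**Step 4.** *Every limit measure of a weighted orbit in $\ell^p$ is carried by $A$.*

Let $\omega$ be essential. By Lemma 2.7, Step 3 applies, and $(a_l)$ is relatively compact. Given $\varepsilon$, choose $Q$ with $\|a_{l+kQ}-a_l\|\le\varepsilon/2$ for all $k,l$. Let $G$ be the residue class modulo $Q$ that belongs to $\omega$. If $E\subset G\cap I_j$ and $\alpha(E)\ge\delta$, then $\theta^E$ is supported on $Q\mathbb Z$, and $\max\theta^E\le\delta^{-1}\max_{I_j}\alpha_m\to0$. By (12), Lemma 2.8 applies. Remark 2.1 finishes the step.

**Step 5.** *For $b\in A$, the sequence $(S^lb)_{l\in\mathbb Z}$ is limit periodic, and $b$ is a limit of periodic points of $S$.*

Since $S$ is isometric on $A$, Lemma 2.3 shows that it preserves convex combinations of points of $A$. As $0\in A$, each sequence $\|\sum_ic_iS^{m+i}b\|$ is nonincreasing in $m$. Thus $z_m=S^mb$ satisfies (9) for every free ultrafilter.

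Choose one along which $S^mb\to b$ in norm. Then $u_l=S^lb$, so the sequence $d_l=u_l-a_l$ of Step 3 is almost periodic. In (12), let $\theta$ be uniform on more and more $\varepsilon$-almost periods of $(d_l)$. This gives $\|d_l\|\le\varepsilon$, so $d_l=0$.

Now choose $Q$ with $\|S^{kQ}b-b\|\le\varepsilon$ for all $k$. The closed convex hull of these points $S^{kQ}b$ is compact and invariant under $S^Q$. By Schauder's theorem it contains a fixed point of $S^Q$, which lies within $\varepsilon$ of $b$.

**Step 6.** *Condition* (ii) *implies $x_n\to P_Fy$.*

Condition (ii) gives (2). If convergence fails, take the weighted orbit of Lemma 2.6. By (4), all periodic points of $S$ are fixed, so $A=Fix(S)$ by Step 5. By Step 4 every limit measure is carried by $Fix(S)$ and is therefore invariant. This contradicts Lemma 2.6.

**Step 7.** *Condition* (i) *implies* (ii).

Let $(T_N\cdots T_1)^da=a$ and $x_0=y=a$. Put $\lambda_n=1/(n+1)$ when $dN$ divides $n$, and $\lambda_n=0$ otherwise. Then $x_{kdN}=a$ for all $k$, so $a\in F$. ∎

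## 4. Strong Convergence under Conditions on the Parameters

Recall that a window is an interval $W$ with $\sum_{n\in W}\lambda_n\le1$. We use the following conditions, the first for a given $\zeta\in\mathbb T$.

$[\mathrm E_\zeta]$ $\quad\sum_{n\in W}\lambda_n\zeta^n\to0$ as $W\to\infty$.

$[\mathrm U]$ $\quad\lambda(E\cap W)\to0$ as $W\to\infty$, for every $E\subset\mathbb N$ of Banach density zero.

Here Banach density zero means that $L^{-1}\max_k|E\cap(k,k+L]|\to0$ as $L\to\infty$. Condition $[\mathrm E_\zeta]$ holds whenever $\sum\lambda_n\zeta^n$ converges. It holds for all roots of unity $\zeta\ne1$ exactly when the parameters are equidistributed in residue classes, that is,
$$\lambda\big(W\cap(r+d\mathbb Z)\big)-\lambda(W)/d\to0\qquad\text{for all }d\ge1\text{ and all }r.$$

**Theorem 4.1.** *Let $X$ be reflexive with a weakly sequentially continuous duality mapping. Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a closed convex set $C\subset X$ satisfying (2). Let $\{\lambda_n\}\subset[0,1)$ satisfy* [N1] *and* [N2]. *Assume one of the following.*

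(a) *Condition* [U] *holds, and $[\mathrm E_\zeta]$ holds for all $\zeta\in\mathbb T$ with $\zeta^N\ne1$.*

(b) *$X$ is uniformly convex and isomorphic to a subspace of some $L^q$ space with $1<q<\infty$, and $[\mathrm E_\zeta]$ holds for all $\zeta\in\mathbb T$ with $\zeta^N\ne1$.*

(c) *$X$ is the real space $\ell^p$, where $1<p<\infty$ is not an even integer, and $[\mathrm E_\zeta]$ holds for all roots of unity $\zeta$ with $\zeta^N\ne1$.*

*Then for all $x_0,y\in C$ the sequence (1) converges strongly to $P_Fy$.*

*Proof.* Suppose not, and take the weighted orbit and the non-invariant limit measure $\mu$ of Lemma 2.6. The identity
$$\sum_{m:\,mN+r\in W}\alpha_m\xi^m=\frac1N\sum_{\zeta^N=\xi}\zeta^{-r}\sum_{n\in W}\lambda_n\zeta^n$$
shows that
$$\max_{I\subset I_j}\Big|\sum_{m\in I}\alpha_m\xi^m\Big|\to0,\tag{13}$$
where $I$ ranges over intervals. This holds for all $\xi\in\mathbb T\setminus\{1\}$ in cases (a) and (b), and for all roots of unity $\xi\ne1$ in case (c).

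We first show that $\mu$ is carried by $A$. In case (c) this is Step 4 of the preceding proof. In the other cases it suffices, by Remark 2.1, to show that $u_0\in A$ for each essential $\omega$.

**Step 1.** *In case* (a), $u_0\in A$.

Otherwise, by Lemma 2.5, $u_0$ has a weakly closed weak neighborhood $O$ in $K$ that misses $A$. The set $E=\{m:z_m\in O\}$ belongs to $\omega$, so it is not negligible. By [U], there are intervals of lengths tending to infinity in which the proportion of $E$ stays bounded away from zero.

Let $\kappa$ be a weak* cluster point of their uniform distributions on the Stone–Čech compactification $\beta\mathbb N$. It is a shift-invariant probability measure carried by the free ultrafilters, and $\kappa(\overline E)>0$.

Regard $u_i$ and $\rho_i$ as functions of the ultrafilter. Then $u_0$ is weakly continuous, and $\rho_0=\lim\Phi(\|z_m\|)-\Phi(\|u_0\|)$ is bounded and Borel. Their compositions with the shift are $u_1$ and $\rho_1$. Integrating (6) gives $u_1=Su_0$ almost everywhere. So the distribution of $u_0$ under $\kappa$ is $S$-invariant. It gives positive mass to $O$, contrary to Lemma 2.5.

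**Step 2.** *In case* (b) *there is a bounded map $\Psi$ from $K$ into a real Hilbert space with this property: for each $\varepsilon>0$ there is $M_\varepsilon$ such that all finite real combinations of points $v_i\in K$ satisfy*
$$\Big\|\sum c_iv_i\Big\|\le\varepsilon\|c\|_1+M_\varepsilon\Big\|\sum c_i\Psi v_i\Big\|.\tag{14}$$

The assertion is unaffected by isomorphisms and scaling, and $K$ is separable. So it suffices to treat the unit ball of $L^q(\nu)$ with $\nu$ a $\sigma$-finite measure. In $H=L^2(d\nu(t)\otimes|s|^{q-1}ds)$ define
$$(\Psi v)(t,s)=1_{\{0<s<v(t)\}}-1_{\{v(t)<s<0\}}.$$
Then $\|\Psi v\|^2=\|v\|_q^q/q$. For $g$ in the unit ball of $L^{q/(q-1)}$ and $0<\delta<1$, put $w=|g|^{1/(q-1)}$ and
$$\tilde g(t,s)=g(t)|s|^{1-q}\,1_{\{\delta w(t)<|s|<w(t)/\delta\}}.$$
Since $\int w^q\,d\nu\le1$, direct integration gives $\|\tilde g\|_H^2\le2\int_\delta^{1/\delta}s^{1-q}ds$. Also,
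$$\Big|\int vg\,d\nu-\langle\Psi v,\tilde g\rangle_H\Big|\le\int|g|\big(\delta w+|v|1_{\{|v|>w/\delta\}}\big)\,d\nu\le\delta+\delta^{q-1}.$$
To obtain (14), take $\delta$ small and let $g$ norm $\sum c_iv_i$.

**Step 3.** *In case* (b) *there is a finite positive measure $\sigma$ on $\mathbb T$ such that, for finitely supported real $c$ and $\hat c(\xi)=\sum c_i\xi^i$,*
$$\sup_l\Big\|\sum_ic_iu_{l+i}\Big\|\le\varepsilon\|c\|_1+M_\varepsilon\|\hat c\|_{L^2(\sigma)}\qquad(\varepsilon>0).\tag{15}$$

Put $\Gamma(i,k)=\lim_\omega\langle\Psi z_{m+i},\Psi z_{m+k}\rangle$, and let $\mathrm{LIM}$ be a Banach limit. The function $h\mapsto\mathrm{LIM}_n\Gamma(n+h,n)$ is positive definite on $\mathbb Z$. By Herglotz's theorem it equals $\int\xi^h\,d\sigma$ for some $\sigma$.

By weak lower semicontinuity, (9) and (14), the left side of (15) is at most
$$\varepsilon\|c\|_1+M_\varepsilon\Big(\sum_{i,k}c_ic_k\Gamma(n+i,n+k)\Big)^{1/2}$$
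for every $n$. The infimum over $n$ of the double sum is at most its Banach limit, which is $\|\hat c\|_{L^2(\sigma)}^2$.

**Step 4.** *In case* (b), $u_0\in A$.

Let $\Lambda$ be the countable set of atoms of $\sigma$. Let $\sigma'$ be the continuous part of $\sigma$, and put $\gamma(h)=\int\xi^hd\sigma'$. The diagonal is null for $\sigma'\otimes\sigma'$. So (13) and dominated convergence give
$$\Delta_j:=\sum_{m,k\in I_j}\alpha_m\alpha_k|\gamma(m-k)|^2=\iint\Big|\sum_{m\in I_j}\alpha_m(\xi\bar\zeta)^m\Big|^2d\sigma'(\xi)\,d\sigma'(\zeta)\to0.$$
If $E\subset I_j$ and $\alpha(E)\ge\delta$, the Cauchy–Schwarz inequality yields $\int|\widehat{\theta^E}|^2d\sigma'\le\delta^{-2}\Delta_j^{1/2}$.

The functions $\xi^m1_\Lambda$, $m\in\mathbb Z$, form a totally bounded subset of $L^2(\sigma)$. Given $\eta>0$, we can therefore choose $G\in\omega$ such that those with $m\in G$ are within $\eta$ of one another. For each $\delta>0$ and all large $j$ it follows that
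$$\|\widehat{\theta^E}-1_\Lambda\|_{L^2(\sigma)}\le2\eta\qquad(E\subset G\cap I_j,\ \alpha(E)\ge\delta).\tag{16}$$

Since $G$ is not negligible, such sets $E$ exist for some $\delta$ and infinitely many $j$. Hence there are probability vectors $\theta^n$ with $\widehat{\theta^n}\to1_\Lambda$ in $L^2(\sigma)$. By (15), the limits $a_l=\lim_n\sum_h\theta_h^nu_{l+h}$ exist. Again by (15), for every probability vector $\theta$ and every $\varepsilon>0$,
$$\Big\|\sum_h\theta_hu_{l+h}-a_l\Big\|\le2\varepsilon+M_\varepsilon\|\hat\theta-1_\Lambda\|_{L^2(\sigma)},$$
$$\|a_l-a_k\|\le2\varepsilon+M_\varepsilon\|(\xi^l-\xi^k)1_\Lambda\|_{L^2(\sigma)}.$$
The second estimate shows that $(a_l)$ is totally bounded. The first, together with (16), verifies the remaining hypothesis of Lemma 2.8.

**Step 5.** *In all three cases $\mu$ is $S$-invariant.*

We know that $\mu$ is carried by the weakly compact set $A$. The weakly continuous functions $k_b$, $b\in A$, separate the points of $A$, since $k_a-k_b$ takes the values $-D(a,b)$ at $a$ and $D(a,b)$ at $b$. Also $k_b\circ S=k_{S^{-1}b}$ on $A$. For a real polynomial $g$ and $b_1,\dots,b_s\in A$, put
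$$f=g(k_{b_1},\dots,k_{b_s}),\qquad f^+=g(k_{S^{-1}b_1},\dots,k_{S^{-1}b_s}).$$
By the Stone–Weierstrass theorem, it suffices to prove that
$$\sum_{m\in I_j}\alpha_m\big(f^+(z_m)-f(z_m)\big)\to0.\tag{17}$$

Choose a compact set $B=S(B)$ containing $0,b_1,\dots,b_s$. Define $h_m(b)=\|z_m-S^mb\|$ on $B$, and
$$\phi_m(n)=g\Big(\big(\Phi(h_m(S^{-n}b_i))-\Phi(h_m(0))\big)_{i\le s}\Big),\qquad n\in\mathbb Z.$$
Then $f(z_m)=\phi_m(m)$ and $f^+(z_m)=\phi_m(m+1)$.

Each $\phi_m$ is almost periodic, so it is a uniform limit of trigonometric polynomials $\sum_\xi c_\xi\xi^n$. In case (c) it is limit periodic by Step 5 of the preceding proof, so only roots of unity $\xi$ are needed.

The functions $h_m$ are uniformly bounded and $1$-Lipschitz, so they form a totally bounded family in the uniform norm. Each sequence $m\mapsto h_m(b)$ is tame by (8). Using a finite net in $B$, we obtain subdivisions on whose pieces $h_m$ varies arbitrarily little in the uniform norm. Moreover, $\phi_m$ depends uniformly continuously on $h_m$.

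Thus, given $\varepsilon>0$, there are a subdivision and a finite set $\mathcal T$ of trigonometric polynomials of the permitted kind with the following property. For each piece $I$, some $\phi\in\mathcal T$ satisfies $\|\phi_m-\phi\|_\infty\le\varepsilon$ for all $m\in I$. The contribution of $I$ to (17) then differs by at most $2\varepsilon\alpha(I)$ from
$$\sum_{m\in I}\alpha_m\big(\phi(m+1)-\phi(m)\big)=\sum_\xi c_\xi(\xi-1)\sum_{m\in I}\alpha_m\xi^m.$$
By (13) this tends to zero, uniformly over $\phi\in\mathcal T$ and the pieces of $I_j$. The number of pieces is bounded and $\varepsilon$ is arbitrary, so (17) follows. This contradicts the choice of $\mu$. ∎

Following Halpern's terminology, call $\{\lambda_n\}\subset[0,1)$ *$N$-acceptable for $X$* if $x_n\to P_Fy$ for every closed convex $C\subset X$, all nonexpansive $T_1,\dots,T_N:C\to C$ satisfying (2), and all $x_0,y\in C$.

**Theorem 4.2.** *Let $1<p<\infty$ and $N\ge1$. Let $\Theta_p=\mathbb T$ if $p$ is an even integer, and let $\Theta_p$ be the set of roots of unity otherwise. A sequence $\{\lambda_n\}\subset[0,1)$ is $N$-acceptable for the real space $\ell^p$ if and only if it satisfies* [N1], [N2] *and $[\mathrm E_\zeta]$ for every $\zeta\in\Theta_p$ with $\zeta^N\ne1$.*

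*Proof.* Sufficiency follows from Theorem 4.1(b) and (c). We prove necessity in three steps.

**Step 1.** For $T_i\equiv0$ we have $x_n=\lambda_ny$, which gives [N1]. When all $T_i$ are the identity, $x_n-y=\prod_{k\le n}(1-\lambda_k)(x_0-y)$, which gives [N2].

**Step 2.** *For each $\zeta\in\Theta_p$, the space $\ell^p$ has a two-dimensional subspace, identified with $\mathbb C$, on which multiplication by $\zeta$ is an isometry.*

For $d\ge3$ consider the injective real linear map
$$w\mapsto\big(\operatorname{Re}(we^{2\pi\mathrm it/d})\big)_{t=1}^d.$$
Multiplication of $w$ by a $d$th root of unity permutes the coordinates. This settles all roots of unity. If $p$ is even, take $d=p+1$. Since $\cos^p$ is a trigonometric polynomial of degree less than $d$, the sum $\sum_t\cos^p(s+2\pi t/d)$ does not depend on $s$. So the norm of the image of $w$ is a constant multiple of $|w|$.

**Step 3.** Let $\zeta\in\Theta_p$ with $\zeta^N\ne1$. On this subspace take $T_iw=\bar\zeta w$ for all $i$, and $y=1$. Then (2) holds with $F=\{0\}$, so $v_n=\zeta^nx_n\to0$. By (1),
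$$\lambda_n\zeta^n=v_n-v_{n-1}+\lambda_nv_{n-1}.$$
Summing over a window gives $|\sum_{n\in W}\lambda_n\zeta^n|\le3\sup_{n\ge\min W-1}|v_n|\to0$. ∎

**Remark 4.1.** Theorem 4.1(a) contains Theorem 1.1. Under [N1], each of [N3] and [B3] implies
$$\sum_{n\in W}|\lambda_{n+N}-\lambda_n|\to0\qquad(W\to\infty).\tag{18}$$
By summation by parts, (18) gives $\sum_{n\in W}\lambda_n(b_{n+N}-b_n)\to0$ for every bounded sequence $(b_n)$. Taking $b_n=\zeta^n$ gives $[\mathrm E_\zeta]$ for $\zeta^N\ne1$. Taking translates of $1_E$ gives, for every $L$,
$$\limsup_{W\to\infty}\lambda(E\cap W)\le\sup_n\frac1L\sum_{h<L}1_E(n+hN),$$
and [U] follows.

The inclusion is strict. Let $\lambda_n=(2+\varepsilon_n)/(4n)$ with independent fair signs $\varepsilon_n$. The ratio $\max W/\min W$ is bounded over all windows, so [U] holds. By the Paley–Zygmund theorem on random Fourier series, $\sum\varepsilon_n\zeta^n/n$ almost surely converges uniformly on $\mathbb T$. So (a) applies almost surely, for every $N$. But almost surely $\varepsilon_{n+N}\ne\varepsilon_n$ on a set of density $1/2$, so even (18) fails for every $N$.

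**Remark 4.2.** Let $\lambda_n=(2+\cos n)/(4n)$. The series $\sum\lambda_n\zeta^n$ converges for all $\zeta\in\mathbb T\setminus\{1,e^{\mathrm i},e^{-\mathrm i}\}$. For $\zeta=e^{\mathrm i}$, its sums over the windows $(n,2n]$ tend to $(\log2)/8$. By Theorem 4.2, for every $N$ this sequence is $N$-acceptable for real $\ell^p$ exactly when $p$ is not an even integer.

For those $p$, very sparse parameters also work. Put $\lambda_n=1/(k+1)$ if $n=k!+k$ with $k\ge1$, and $\lambda_n=0$ otherwise. For a root of unity $\zeta\ne1$ we have $\zeta^{k!+k}=\zeta^k$ for large $k$, so $\sum\lambda_n\zeta^n$ converges. Case (c) applies, although [U] fails.

**Remark 4.3.** Steps 1 and 3 of the last proof apply, for all $\zeta\in\mathbb T$ with $\zeta^N\ne1$, in any of our spaces that contains a Euclidean plane isometrically. In such a space the conditions $[\mathrm E_\zeta]$ in (a) and (b) are therefore necessary. In particular, for complex $\ell^p$ the criterion of Theorem 4.2 holds with $\Theta_p=\mathbb T$ for every $1<p<\infty$. We do not know whether [U] can be removed from (a) for spaces not covered by (b).
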